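# Learning Total Orders at the Halving Rate in Nearly Linear Time per Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to learn a total order on $n$ elements when an adversary selects the pairs to be predicted. Goldman, Rivest and Schapire gave a randomized polynomial prediction algorithm making $n\lg n+o(n\lg n)$ mistakes. We present a randomized algorithm that, for any fixed target order, makes at most $\frac12\lg n!+o(n)$ mistakes with high probability. It uses $n^2\,\mathrm{polylog}\,n$ real arithmetic operations over a session in which every pair is presented. The leading constant is optimal, and the running time is optimal up to polylogarithmic factors. By comparison, implementing the halving algorithm with known samplers for linear extensions gives a roughly cubic time bound. Our technique applies to finite classes of halfspaces, where it replaces approximate counting by a small number of least-squares solves.

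## 1 Introduction

Suppose a learner is repeatedly shown two elements of a set and must predict which comes first in an unknown total order. The halving algorithm [11] predicts with the majority of the orders that are still feasible, and makes at most $\lg n!$ mistakes. The difficulty is to compute this majority. The main result on total orders of Goldman, Rivest and Schapire [8, Theorem 9] is that approximate counting suffices: there is a randomized polynomial prediction algorithm making $n\lg n+o(n\lg n)$ mistakes with high probability. They ask for a more practical algorithm.

Two improvements follow from other work. First, the randomized prediction rule of Cesa-Bianchi et al. [7] halves the mistake bound when the target is fixed in advance. Second, counting can be replaced by sampling. Wang [16] samples a linear extension in $O(n^2\log n)$ operations once the transitive closure is known. Together these give $\frac12\lg n!+o(n)$ mistakes. The cost is $\tilde O(n^2)$ for each of $O(n\log n)$ updates to the learner's state, and so $\tilde O(n^3)$ in all. (The notation $\tilde O$ hides polylogarithmic factors.) Cutting plane methods [13] give a deterministic polynomial prediction algorithm, but guarantee only $O(n\log n)$ mistakes.

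We obtain the same $\frac12\lg n!+o(n)$ bound with $\tilde O(n)$ arithmetic operations per update and $\tilde O(1)$ on every other trial. A whole session therefore takes $\tilde O(n^2)$ operations, which is nearly linear in the number of pairs presented. If the adversary may choose each answer after seeing the prediction, a variant makes at most $\lg n!+o(n)$ mistakes in the same time. The contribution is this running time at the optimal leading constant. The factor $\frac12$ is due to [7].

We do not give a faster sampler for linear extensions. Instead we replace the set of feasible orders by a smooth log-concave weight function whose total mass falls at almost the halving rate. Each constraint has its own width. The main step is to show that the widths can be adjusted on-line, without increasing the total mass, so that the function stays well conditioned with respect to a graph Laplacian. A sample then costs only polylogarithmically many Laplacian solves.

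Several ingredients have antecedents. Bertsimas and Vempala [4] use random samples in cutting plane methods. Alon, Moran and Moran [2] use log-concave weights to learn an order from counterexamples. Resetting a constraint when its slack has grown is an idea of Atkinson and Vaidya [3]. Our rule for choosing the adjustments adapts the "chasing zero" game of Lee and Sidford [9]. Our sampler is the collocation form of Hamiltonian Monte Carlo, due to Lee, Song and Vempala [10].

## 2 Learning Scenario and Mistake Bound Model

In this section we define the model and list the standard facts that we use.

Let $n\ge2$, and let $X$ be a finite set of nonzero vectors in $\mathbb R^n$, called *instances*. A target $x^*\in\mathbb R^n$, orthogonal to no instance, labels $a\in X$ by the sign of $a\cdot x^*$. In each trial the adversary presents an instance, the learner predicts its label, and the label is revealed. The adversary may see all past coin flips of the learner. For a *fixed target*, $x^*$ is chosen before the session. For an *adaptive target*, each label may be chosen after the prediction, provided that some $x^*$ agrees with all the labels.

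Let $\gamma$ be the standard Gaussian measure. We assume the learner knows a number $D\ge1$ such that, for every target, the points labeling $X$ as the target does have $\gamma$-measure at least $2^{-D}$.

For total orders, the pair $(i,j)$ with $i\ne j$ is the instance $a$ with $a\cdot x=x_j-x_i$. By symmetry each order has measure $1/n!$, so we may take $D=\lg n!$.

We count operations on real numbers. Arithmetic, comparisons, square roots, exponentials, logarithms, and drawing a uniform or Gaussian variable each cost one unit. We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_\pm=\max(\pm t,0)$.

- **(F1)** Marginals of log-concave functions are log-concave [14]. Consequently, if $t$ has a log-concave density $\rho$, its hazard rate is nondecreasing, and $\Pr[t>\tau+y]\le e^{-\rho(\tau)y}$ for $y\ge0$.
- **(F2)** A log-concave density on the line with standard deviation $\sigma$ is at most $1/\sigma$ [12].
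- **(F3)** Under a density $e^{-f}$ with $\nabla^2f\succ0$, we have $\operatorname{Var}F\le \mathbf E[\nabla F^{T}(\nabla^2f)^{-1}\nabla F]$ [6]. If also $\nabla^2f\preceq H$, the covariance matrix is at least $H^{-1}$ (the Cramér–Rao inequality).
- **(F4)** If $\nabla^2f\succeq I/\kappa$, then $\|F-\mathbf EF\|_{L^p}\le C\sqrt{\kappa p}\,\|\nabla F\|_{L^p}$ for all $p\ge2$, where $C$ is an absolute constant [1, 5].

## 3 A Smooth Version of the Halving Algorithm

We now describe the weight function kept by the learner. Throughout this section $\epsilon>0$ is smaller than a suitable absolute constant, and
$$\beta=\epsilon^2,\qquad R=\epsilon^{-6},\qquad U=\ln R .$$
Define
$$q(t)=\sqrt{1+t^2}-t,\qquad w(t)=-q'(t)=1-\frac{t}{\sqrt{1+t^2}},\qquad \psi(t)=\beta\int_0^tq(y)\,dy .$$
Direct calculation gives
$$2tq=1-q^2,\qquad (tq)'=qw,\qquad \frac1{2(1+t^2)}\le w\le2,\qquad \frac1{1+t_+^2}\le4q^2. \tag{1}$$
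For $t\ge0$ we have $q\le1/(1+t)$. For $t\le0$ we have $2|t|\le q\le1+2|t|$ and $w\ge1$. Hence $\psi(t)+\beta t_-^2/2$ is concave, and
$$1\le e^{\psi(t)}\le(1+t)^\beta\quad(t\ge0),\qquad e^{\psi(t)}\le e^{-\beta t^2}\quad(t\le0). \tag{2}$$

The learner keeps a list of *records* $(a_e,b_e,s_e)$. Here $a_e$ is a past instance multiplied by its label, $b_e\ge0$ is an offset, and $s_e>0$ is a width. Put
$$t_e(x)=\frac{a_e\cdot x+b_e}{s_e},\qquad Z=\int e^{\sum_e\psi(t_e)}\,d\gamma,\qquad d\mu=\frac1Z\,e^{\sum_e\psi(t_e)}\,d\gamma .$$
The measure $\mu$ is log-concave. A point that agrees with the target has every $t_e>0$, so by (2),
$$Z\ge2^{-D}. \tag{3}$$

The Hessian of the negative log-density of $\mu$ is $I+\sum_e\beta w(t_e)a_ea_e^T/s_e^2$. Thus (F3) and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\sum_eF_e(t_e)\le\sum_e\mathbf E\,\frac{F_e'(t_e)^2}{\beta w(t_e)}. \tag{4}$$

The *level* of a record is $u_e=\mathbf E_\mu\, g(t_e)$, where $g(t)=\frac12\ln(1+t_+^2)$. It measures, on a logarithmic scale, how far the typical slack exceeds the width. Since $g'^2\le2w$, inequality (4) shows that for every unit vector $\alpha$,
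$$\operatorname{Var}\sum_e\alpha_eg(t_e)\le2/\beta. \tag{5}$$

Our first lemma says that a record of high level is rarely close to being violated, and that a record of low level rarely has a large slack.

**Lemma 1** *(a) If $u_e\ge U-4$, then $\mathbf E\,q(t_e)^2=O(\epsilon^3)$.*

*(b) If $u_e\le U+2$, then $\Pr[t_e>CR^2(1+y)]\le e^{-y}$ for all $y\ge0$, where $C$ is an absolute constant.*

**Proof:** Write $t=t_e$, and let $\rho$ be its density. By (F1), $\rho$ is $e^\psi$ times a positive log-concave function. So $\Lambda(t)=\ln\rho(t)+\beta t_-^2/2$ is concave.

(a) Since $g(t)\le\ln(1+t_+)$, Jensen's inequality gives $\mathbf E\,t_+\ge R/60$. By (F1), $\mathbf E(t-\tau)_+\le1/\rho(\tau)$. Therefore $\rho\le120/R$ on $[0,R/120]$, and the range $t\ge0$ contributes $O(1/R)$ to $\mathbf E\,q^2$.

Let $k$ be a supergradient of $\Lambda$ at $0$. If $k<0$, then $\Pr[t>y]\le e^{ky}$ for $y\ge0$, so $\mathbf E\,t_+\le1/|k|$. Hence $k\ge-60/R$ in every case. For $t<0$ this gives
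$$\rho(t)\le\frac{120}R\exp\left(\frac{60|t|}R-\frac{\beta t^2}2\right).$$
So the range $t<0$ contributes $O(\beta^{-3/2}/R)=O(\epsilon^3)$.

(b) Let $r=e^4R^2$. Markov's inequality applied to $g(t)$ gives $\Pr[t\le r]\ge1/2$. Let $k$ be a supergradient of $\Lambda$ at $r$. If $k\le-1/r$, then $\Pr[t>r+y]\le e^{-y/r}$ and we are done. Otherwise
$$\rho(t)\le\rho(r)\exp\left(\frac{r-t}{r}-\frac{\beta t_-^2}2\right)\qquad(t\le r).$$
Integrating gives $\rho(r)=\Omega(1/r)$, and (F1) completes the proof. ∎

### 3.1 Adding a Record

We first show that adding a record removes almost as much mass as a hard constraint would.

**Lemma 2** *Let $\sigma$ be the standard deviation of $a\cdot x$ under $\mu$. Suppose that $s=\Theta(\epsilon^2\sigma)$ and that $p=\Pr_\mu[a\cdot x+b>0]$ lies in $[1/9,8/9]$. Let $Z'$ and $\mu'$ be obtained by adding the record $(a,b,s)$. Then*

1. *$Z'/Z\le p+O(\epsilon)$ and $\mathbf E_\mu(d\mu'/d\mu)^2\le100$;*
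2. *the vector of levels of the old records moves by at most $15/\epsilon$ in Euclidean norm;*
3. *the new record has level at most $U-4$.*

**Proof:** Let $t=(a\cdot x+b)/s$, so that $Z'/Z=\mathbf E_\mu e^{\psi(t)}$. By (F2), the density of $t$ is $O(\epsilon^2)$. Chebyshev's inequality gives $|\mathbf E(a\cdot x+b)|\le3\sigma$, so $\mathbf E\,t^2=O(\epsilon^{-4})$.

By (2), the range $t<0$ contributes $O(\epsilon^2/\sqrt\beta)=O(\epsilon)$ to $Z'/Z$. The range $t\ge0$ contributes at least $p$, and at most
$$p+(1+\mathbf E\,t_+)^\beta-1=p+O(\epsilon).$$
Likewise $\mathbf E\,e^{2\psi(t)}\le1+O(\epsilon)$. As $p\ge1/9$, the first claim follows.

By Cauchy–Schwarz, $|\mathbf E_{\mu'}F-\mathbf E_\mu F|\le10\sqrt{\operatorname{Var}_\mu F}$ for any $F$. With (5) this gives the second claim.

Finally, $\mathbf E_{\mu'}t_+\le10\sqrt{\mathbf E_\mu t^2}=O(\epsilon^{-2})$. So the new level is at most $2\ln(1/\epsilon)+O(1)\le U-4$. ∎

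### 3.2 Widening Records

A new record can raise the levels of old ones, and high levels make $\mu$ badly conditioned. The remedy is to widen those records. Widening adds weight where a constraint is violated, but it removes weight where the constraint holds, since $\psi$ keeps increasing there. At a high level the second effect is the larger.

**Lemma 3** *Let $d$ be a nonnegative vector with $\|d\|\le161/\epsilon$, such that $u_e-d_e\ge U-3$ whenever $d_e>0$. If each width $s_e$ is multiplied by $\exp(d_e)$, then $Z$ does not increase, and the new levels $u'$ satisfy $\|u'-(u-d)\|\le1$.*

**Proof:** Use the widths $s_e\exp(\theta d_e)$ for $0\le\theta\le1$. Let $u(\theta)$ be the levels, and let $r(\theta)=u(\theta)-u+\theta d$. The derivative of the log-weight with respect to $\theta$ is
$$S=-\beta\sum_ed_et_eq(t_e).$$

As long as $\|r(\theta)\|\le1$, every record with $d_e>0$ has level at least $U-4$, so Lemma 1(a) applies to it. By (1) and (4) we then have
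$$\frac{d\ln Z}{d\theta}=\mathbf E\,S=-\frac\beta2\sum_ed_e\left(1-\mathbf E\,q(t_e)^2\right)\le0,$$
$$\operatorname{Var}S\le\beta\sum_ed_e^2\,\mathbf E[q(t_e)^2w(t_e)]=O(\beta\epsilon^3)\|d\|^2 .$$
Since $1-tg'(t)=1/(1+t_+^2)$,
$$r_e'(\theta)=d_e\,\mathbf E\frac1{1+(t_e)_+^2}+\operatorname{Cov}(g(t_e),S).$$
By (1), the first terms form a vector of norm $O(\epsilon^3)\|d\|$. By (5), the second terms form a vector of norm at most $\sqrt{(2/\beta)\operatorname{Var}S}=O(\epsilon^{3/2})\|d\|$.

Thus $\|r'(\theta)\|=O(\sqrt\epsilon)<1$. Since $r(0)=0$, the condition $\|r(\theta)\|\le1$ holds on all of $[0,1]$, and both claims follow. ∎

### 3.3 Choosing Which Records to Widen

Lemma 3 requires $d$ to be small in Euclidean norm, but a few samples reveal the levels only coordinate by coordinate. Following [9], we use an exponential potential.

Let $m\ge3$ bound the total number of records, and let $\lambda=2\ln m$. An *update* adds a record as in Lemma 2, obtains an estimate $\hat u$ of the resulting levels $u$, computes a vector $d$, and widens by $d$.

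Let $v$ and $\hat v$ denote the vectors $u-d$ and $\hat u-d$ of the preceding update. Extend them to the new record by $v_e=u_e$ and $\hat v_e=\hat u_e$. The procedure *Widen* computes $d$ as follows.

1. Set $d=0$ and $L=\lceil1600\lambda/\epsilon\rceil$.
2. For $j=0,\dots,L-1$, do the following. Let $\hat z=\hat v+(j/L)(\hat u-\hat v)-d$. Let $\hat W_e=\exp(\lambda(\hat z_e-U))$ if $\hat z_e\ge U-1$, and $\hat W_e=0$ otherwise. If $\|\hat W\|\ge1$, add $\hat W/(10\lambda\|\hat W\|)$ to $d$.
3. Replace each $d_e$ by $\min\{d_e,(\hat u_e-U+2)_+\}$.

**Lemma 4** *Suppose that in every update the new record satisfies the hypotheses of Lemma 2, and $\|\hat u-u\|_\infty\le1/(100\lambda)$. Then widening never increases $Z$, and after every update all levels are at most $U+2$.*

**Proof:** We have $\|d\|\le L/(10\lambda)\le161/\epsilon$. Step 3 ensures that $u_e-d_e\ge U-3$ when $d_e>0$. So Lemma 3 applies in every update. Together with Lemma 2 it gives $\|u-v\|\le1+15/\epsilon\le16/\epsilon$.

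Let $\Psi(z)=\sum_e\exp(\lambda(z_e-U))$. In iteration $j$ put $z=v+(j/L)(u-v)-d$ and $W_e=\exp(\lambda(z_e-U))$. Since $\|\hat z-z\|_\infty\le1/(100\lambda)$, and the discarded coordinates of $\hat W$ are below $m^{-2}$,
$$\|W\|\le1.02(\|\hat W\|+1),\qquad W\cdot\hat W\ge0.99\|\hat W\|^2 .$$

The iteration changes $z$ by $r-d'$, where $r=(u-v)/L$ and $d'$ is the increment of $d$. Here $\lambda\|r\|\le0.01$ and $0\le\lambda d_e'\le0.1$. Hence $\Psi$ changes by at most
$$\sum_eW_e\left(1.01\lambda|r_e|-0.95\lambda d_e'\right).$$
If $\|\hat W\|\ge1$, this is at most $(0.021-0.094)\|\hat W\|<0$. Otherwise $\|W\|\le2.04$, so $\Psi\le3\sqrt m$ after the iteration. Thus step 2 leaves $\Psi$ at most the larger of $3\sqrt m$ and its initial value.

The new record contributes at most $m^{-2}$ to that initial value. A coordinate changed in step 3 ends with $u_e-d_e\le U-1$, so step 3 adds at most $1/m$.

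There are at most $m$ updates, so we always have $\Psi(u-d)\le3\sqrt m+2\le m^2$. Hence $u_e-d_e\le U+1$ for all $e$. By Lemma 3, the levels after widening are at most $U+2$. ∎

## 4 The Halving Algorithm and Fast Sampling

We now show how to sample from $\mu$, and use the samples to predict.

The method is that of Lee, Song and Vempala [10]. Their bound depends on an $\ell_\infty$ operator norm, which here would be that of the projection $P$ below. We have no polylogarithmic bound on this norm, so we give an analysis that does not use it.

For a matrix $A$ of full column rank, let $P$ be the orthogonal projection onto its range. A *solve* of accuracy $\eta$ takes a vector $r$ and returns $x$ with $\|Ax-Pr\|\le\eta\|Pr\|$.

**Lemma 5** *Let $A$ have full column rank and at most $m$ rows. Let $\kappa\ge1$, and let $\phi_e$ be smooth functions with*
$$\phi_e''\ge1/\kappa,\qquad|\phi_e^{(r+2)}|\le r!\,\kappa^{r+1}\quad(r\ge0).$$
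*Let $0<\zeta\le1/2$, and suppose we are given $x^\circ$ with $\|\phi'(Ax^\circ)\|\le1/\zeta$, where $\phi'$ acts coordinatewise. Then we can generate a point $\tilde x$ that can be coupled with a sample $x$ from the density proportional to $\exp(-\sum_e\phi_e((Ax)_e))$ so that $\mathbf E\|A(\tilde x-x)\|^2\le\zeta^2$. This takes $\mathrm{poly}(\kappa,\ln(m/\zeta))$ vector operations, evaluations of $\phi'$, products with $A$, and solves of accuracy $(\zeta/m\kappa)^{O(1)}$.*

**Proof:** We work with $y=Ax$ in the range of $A$. Let $\nu$ be the desired law of $y$, and let $F(y)=P\phi'(y)$. Consider the flow
$$y''=-F(y),\qquad y(0)\sim\nu,\qquad y'(0)=\xi\sim N(0,P),$$
with $\xi$ independent of $y(0)$. It preserves energy and volume, so the law of $(y(t),y'(t))$ does not depend on $t$.

Fix an integer $K\ge\max(1,\ln m)$. Put $p=(K+2)^2$ and $B=C\kappa^2p$, where $C$ is a large absolute constant.

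*Derivatives of the flow.* Let $y_k=y^{(k)}(0)/k!$, and let $J_k$ be its Jacobian with respect to $(y(0),\xi)$. Thus $\|J_0\|=\|J_1\|=1$. We claim that for $1\le k\le K+2$,
$$\big\|\,\|J_k\|\,\big\|_{L^{p/k}}\le B^{k-1},\qquad\big\|\,\|y_k\|_\infty\big\|_{L^{p/k}}\le B^{k-1/2}. \tag{6}$$

Differentiating the constant $\mathbf E\,y(t)$ gives $\mathbf E\,y_k=0$. (This is justified because the flow is Lipschitz and each $y_k$ has polynomial growth.) Apply (F4) to each coordinate of $y_k$. Taking the maximum over coordinates costs a factor at most $m^{k/p}\le e$. So the first bound in (6) implies the second.

We prove the first bound by induction. Let $M_j$ be the diagonal matrix whose entries are the coefficients of $t^j$ in $\phi_e''(y_e(t))$. Then $\|M_0\|\le\kappa$, and for $1\le j\le K$,
$$\|M_j\|\le\sum_{r=1}^j\kappa^{r+1}\sum_{\substack{k_1+\dots+k_r=j\\k_i\ge1}}\ \prod_i\|y_{k_i}\|_\infty .$$
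The inner sum has at most $K^r$ terms. If (6) holds up to $j$, Hölder's inequality bounds the $L^{p/j}$ norm of $\|M_j\|$ by
$$\kappa B^j\sum_{r\ge1}\left(\kappa K/\sqrt B\right)^r\le\kappa B^j .$$
Differentiating the equation of the flow gives
$$(k+1)(k+2)J_{k+2}=-\sum_{j=0}^kPM_jJ_{k-j}.$$
By Hölder's inequality, each term has $L^{p/k}$ norm at most $\kappa B^k$, where $L^{p/0}$ means $L^\infty$. This proves (6) for $k+2$.

Set $h=1/(2B)$. Let $E$ be the largest distance on $[0,h]$ between $y''$ and its Taylor polynomial of degree $K-1$. The integral form of the remainder, stationarity, and (6) give
$$\|E\|_{L^2}\le(K+2)^3\sqrt m\,B^2\,2^{-K}. \tag{7}$$

*One numerical step.* Let $\tau_1,\dots,\tau_K$ be the Gauss–Legendre nodes of $[0,h]$, with weights $\omega_j>0$. Let $\mathcal I$ denote polynomial interpolation at these nodes. The quadrature is exact up to degree $2K-1$, so for any vector-valued $f$,
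$$\int_0^h\|\mathcal If\|\le\Big(h\sum_j\omega_j\|f(\tau_j)\|^2\Big)^{1/2}\le h\max_j\|f(\tau_j)\|. \tag{8}$$

From a point $z$, the algorithm draws a fresh $\xi\sim N(0,P)$, solves
$$\tilde y(t)=z+t\xi-\int_0^t(t-\tau)\,\mathcal I[F(\tilde y)](\tau)\,d\tau, \tag{9}$$
and moves to $\tilde y(h)$. The map $F$ is $\kappa$-Lipschitz. By (8), the right side of (9) is a contraction in the supremum norm, with factor $h^2\kappa\le1/2$. So (9) can be solved by iteration.

If $z=y(0)$, then (8) gives
$$\sup\|\tilde y-y\|\le\tfrac12\sup\|\tilde y-y\|+2h^2E,$$
and hence $\|\tilde y(h)-y(h)\|\le E$.

*Contraction.* Run (9) with the same $\xi$ from two points that differ by $\Delta$. Let $\Delta_j$ be the difference at $\tau_j$. By (8), $\|\Delta_j\|\le2\|\Delta\|$ and $\|\Delta_j-\Delta\|\le2h^2\kappa\|\Delta\|$. The difference at time $h$ is
$$\Delta-\sum_j\omega_j(h-\tau_j)G_j\Delta_j ,$$
where each $G_j$ is symmetric on the range of $A$, with spectrum in $[1/\kappa,\kappa]$. The coefficients $\omega_j(h-\tau_j)$ are positive and sum to $h^2/2$. Since $h^2\le1/(4\kappa^3)$, the difference has norm at most
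$$\left(1-\frac{h^2}{2\kappa}+h^4\kappa^2\right)\|\Delta\|\le\left(1-\frac{h^2}{4\kappa}\right)\|\Delta\|.$$

*Convergence.* Run the algorithm from $Ax^\circ$ and the exact flow from a sample of $\nu$, using the same velocities. Let $y^*$ be the mode of $\nu$. Strong convexity gives $\|Ax^\circ-y^*\|\le\kappa/\zeta$, and integration by parts gives $\mathbf E_\nu\|y-y^*\|^2\le\kappa m$. After $i$ steps the $L^2$ distance between the two processes is therefore at most
$$\left(1-\frac{h^2}{4\kappa}\right)^i\left(\frac\kappa\zeta+\sqrt{\kappa m}\right)+\frac{4\kappa}{h^2}\|E\|_{L^2}.$$
By (7), this is at most $\zeta/2$ for some $K=O(\ln(m\kappa/\zeta))$ and $i=O(\kappa B^2K)$.

Finally, we stop the iteration for (9) after $O(K)$ rounds, and apply $P$ by approximate solves, storing each point by its preimage under $A$. The vectors to which $P$ is applied have $L^2$ norm $\mathrm{poly}(m\kappa/\zeta)$. So the stated accuracy makes the additional error at most $\zeta h^2/(8\kappa)$ per step, and at most $\zeta/2$ in total. ∎

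### 4.1 Learning a Halfspace

We now define the algorithm *SmoothHalving*. It keeps the records and $N$ approximate samples from $\mu$, where $N$ is a multiple of 8. Initially there are no records, and the samples are drawn from $\gamma$. A trial proceeds as follows.

1. Let $f$ be the fraction of samples that label the instance positive. Predict positive with probability $\frac12+(f-\frac12)/\ln2$, truncated to $[0,1]$.
2. Let $a$ be the instance multiplied by its true label, and let $\hat p$ be the fraction of samples with $a\cdot x>0$. If $\hat p>7/8$, the trial ends. Otherwise perform the update in steps 3 and 4.
3. If $\hat p\ge1/8$, let $b=0$. Otherwise let $-b$ be the $(N/8)$-th largest sampled value of $a\cdot x$. Let $s$ be $\epsilon^2$ times the interquartile range of these values. Add the record $(a,b,s)$.
4. Draw $N$ new samples and use them to estimate the levels. Widen the records as prescribed by *Widen*. Draw $N$ new samples again.

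The *majority variant* instead predicts with the majority of the samples in step 1.

Let $A$ be the matrix whose rows are those of the $n\times n$ identity matrix, followed by the vectors $a_e/s_e$.

**Theorem 1** *Let $X$ and $D$ be as in Section 2, let $0<\epsilon,\delta\le1/2$, and let $\ell=\ln(nD|X|/\epsilon\delta)$. The parameters of SmoothHalving can be chosen so that, for any fixed target, the following hold with probability at least $1-\delta$.*

1. *It makes at most $(\frac12+\epsilon)D+2\sqrt{D\ln(2/\delta)}$ mistakes.*
2. *It performs at most $7D$ updates. Each takes $\mathrm{poly}(\ell/\epsilon)$ operations on vectors of length $O(n+D)$, products with $A$, and solves of accuracy $e^{-O(\ell)}$.*
3. *Every other trial takes $\mathrm{poly}(\ell/\epsilon)$ inner products with the instance.*

*For an adaptive target, the same holds for the majority variant, with mistake bound $(1+\epsilon)D$.*

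**Proof:** It suffices to treat small $\epsilon$ and to prove the mistake bounds with $O(\epsilon)$ in place of $\epsilon$. Let $m=n+\lceil7D\rceil+1$. Call a quantity *negligible* if it can be made at most $e^{-C\ell}$, for any desired constant $C$, by adjusting constants in the algorithm.

Call a set of samples *good* if two conditions hold:

- for every $a\in\pm X$, the empirical distribution function of $a\cdot x$ is uniformly within $\epsilon$ of the true one;
- the empirical levels are within $1/(100\lambda)$ of the true ones.

We first derive the consequences of good samples, and then show that the next set is good with high probability.

*Progress.* Suppose all sets so far are good. By (F2) and Chebyshev's inequality, the interquartile range in step 3 is $\Theta(\sigma)$. Also
$$\Pr_\mu[a\cdot x+b>0]=\max(\hat p,1/8)\pm O(\epsilon).$$
Hence Lemmas 2 and 4 apply, and each update multiplies $Z$ by at most $\max(\hat p,1/8)+O(\epsilon)\le0.9$. Initially $Z=1$. By (3), there are at most $7D$ updates, and
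$$\sum_{\text{updates}}\lg\frac1{\max(\hat p,1/8)}\le(1+O(\epsilon))D. \tag{10}$$

*Conditioning.* Whenever samples are drawn, every record satisfies
$$\Pr_\mu[t_e>y]\le O(1)\,e^{-\Omega(y/R^2)}\qquad(y\ge0). \tag{11}$$
After widening, this follows from Lemmas 4 and 1(b). Just after a record is added, it follows for the old records from Lemma 2(1) and Cauchy–Schwarz, and for the new record from Lemmas 2(3) and 1(b).

Let $T$ be a large constant times $R^2\ell$, and define
$$\chi(t)=\int_{-\infty}^t\ln(1+e^{y-T})\,dy,\qquad\text{so that}\qquad0\le\chi(t)\le e^{t-T}.$$
Let $\tilde\mu$ be proportional to $e^{-\sum_e\chi(t_e)}\mu$. Its total variation distance from $\mu$ is at most
$$\Pr_\mu[\max_et_e>T/2]+me^{-T/2},$$
which is negligible by (11).

The measure $\tilde\mu$ has the form required by Lemma 5. The identity rows have $\phi''=1$. A record, written in terms of $t=t_e$, has
$$\phi_e''=\beta w(t)+\frac1{1+e^{T-t}}.$$
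Since $w$ is decreasing, this is at least $\beta/(2(1+T^2))$ for $t\le T$. It is at least $1/2$ for $t\ge T$. It is also analytic and bounded by an absolute constant on the strip $|\operatorname{Im}t|\le1/2$. By Cauchy's estimates, the hypotheses on $\phi_e$ hold with $\kappa=O(T^2/\beta)=\mathrm{poly}(\ell/\epsilon)$.

*A starting point.* By (2) and (3),
$$\mathbf E_\mu\left[\exp\Big(\tfrac14\|x\|^2+\beta\sum_e(t_e)_-^2\Big)\,\mathbf 1\{\max_et_e\le T\}\right]\le2^D(1+T)^m2^{n/2}.$$
By Markov's inequality and (11), except with negligible probability, all the numbers $|x_i|$ and $|t_e|$ of a sample are at most $\mathrm{poly}(m\ell/\epsilon)$.

We start the sampler at a sample from the preceding set. Widening only decreases $|t_e|$. When a record has just been added, we choose a sample with the median value of $a\cdot x$, for which the new $|t_e|$ is $O(\epsilon^{-2})$. Since $|\phi_e'|=O(1+|t_e|)$, the starting condition of Lemma 5 holds with a negligible $\zeta$.

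*Good samples.* Run the sampler $N$ times independently. Except with negligible probability, its outputs $\tilde x$ can be matched with independent samples $x$ from $\mu$ so that each $\|A(\tilde x-x)\|$ is negligible.

The Hessian for $\mu$ is at most $A^TA$, so (F3) gives
$$|a\cdot(\tilde x-x)|\le\sigma\|A(\tilde x-x)\|,$$
where $\sigma$ is the standard deviation of $a\cdot x$. By (F2), such a shift changes a distribution function negligibly. It also changes each $g(t_e)$ negligibly, since $g$ is 1-Lipschitz.

For the distribution functions, apply Hoeffding's inequality at $O(1/\epsilon)$ quantiles for each $a\in\pm X$. For the levels, apply it to $g(\min(t_e,T))$. This variable lies in $[0,O(\ell)]$, and by (11) its mean differs negligibly from $u_e$. It follows that some $N=O(\ell^5/\epsilon^2)$ makes the set good except with negligible probability.

At most $2m+1$ sets are drawn. By induction and a union bound, with probability at least $1-\delta/2$ all of them are good and all starting points are valid. Goodness covers every instance at once, so it does not matter that the adversary sees the samples. Lemma 5 now gives the claims about running time.

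*Mistakes.* For a fixed target, $\hat p$ is determined before the coin in step 1 is flipped. The probability of a mistake is $\frac12-(\hat p-\frac12)/\ln2$, truncated to $[0,1]$. This is zero when $\hat p>7/8$, so mistakes occur only on trials with an update.

Before truncation, this expression is the tangent at $\frac12$ to the convex function $\frac12\lg(1/\hat p)$. So the probability of a mistake is at most $\frac12\lg(1/\max(\hat p,1/8))$. By (10), these probabilities sum to at most $(\frac12+O(\epsilon))D$.

Apply the Azuma–Hoeffding inequality to the first $\lfloor7D\rfloor$ updates. With probability at least $1-\delta/2$, the mistakes on those trials exceed the sum of their probabilities by at most $2\sqrt{D\ln(2/\delta)}$. This proves the first claim.

The majority variant errs only when $\hat p\le1/2$, and each such trial contributes at least 1 to (10). The proof of (10) did not require a fixed target. ∎

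### 4.2 Learning a Total Order

Specializing Theorem 1 to comparisons gives our main result.

**Theorem 2** *Fix a constant $c\ge1$. For every $n\ge2$ and $0<\delta\le1/2$, there is a randomized prediction algorithm for total orders on $n$ elements with the following property. For any fixed target and any adversary selecting the queries, with probability at least $1-\delta$, it makes at most*
$$\frac12\lg n!+\frac{n}{\lg^cn}+2\sqrt{\lg n!\cdot\ln(2/\delta)}$$
*mistakes, uses $n\,\mathrm{polylog}(n/\delta)$ real arithmetic operations on each of at most $7\lg n!$ trials, and uses $\mathrm{polylog}(n/\delta)$ operations on every other trial. In particular, a session presenting each pair once takes $n^2\,\mathrm{polylog}(n/\delta)$ operations.*

*For an adaptive target, the same holds for the majority variant, with mistake bound $\lg n!+n/\lg^cn$.*

**Proof:** Apply Theorem 1 with $D=\lg n!$ and $\epsilon=\frac12(\lg n)^{-c-1}$. Then $\ell=O(\log(n/\delta))$ and $\epsilon D\le n/\lg^cn$.

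Each instance has two nonzero coordinates. So an inner product with an instance takes constant time, and a product with $A$ or $A^T$ takes $O(n\log n)$ time.

The matrix $A^TA$ is the identity plus the Laplacian of a weighted graph with $O(n\log n)$ edges, and is therefore symmetric and diagonally dominant. For such a matrix $H$ with $k$ nonzero entries, the algorithm of Spielman and Teng [15] approximates $H^{-1}r$ to relative error $\eta$ in the $H$-norm, in expected time $k\,\mathrm{polylog}(n)\log(1/\eta)$. Applied to the normal equations, this is a solve of accuracy $\eta$. Restarting slow runs makes all the time bounds hold with high probability, at the cost of a factor $O(\ell)$. The negligible probability of failure is included in the union bound in Theorem 1. ∎

For completeness we record the standard insertion argument, which shows that the leading constants cannot be improved.

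**Theorem 3** *Against any prediction algorithm for total orders, an adaptive target can force at least $\lg n!-n$ mistakes. Also, some fixed target and query sequence force at least $\frac12(\lg n!-n)$ mistakes with probability at least $1/2$.*

**Proof:** Insert the elements one at a time. Locate the $k$-th element by binary search among $2^{\lfloor\lg k\rfloor}$ of its $k$ possible positions. This asks $\sum_k\lfloor\lg k\rfloor\ge\lg n!-n$ queries, and every sequence of answers is consistent with a total order.

An adaptive target contradicts every prediction. For the second claim, choose all the answers in advance by fair coin flips, which fixes a target and a query sequence. The number of mistakes on these queries is binomial with parameter $1/2$. So at least half of them are mistakes with probability at least $1/2$, and some choice of the answers achieves this. ∎

## 5 Conclusions and Open Problems

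Table 1 compares the bounds. We have shown that total orders can be learned with the optimal leading constant in nearly the time needed to read the queries. The learner never samples the feasible orders themselves. It needs only a weight function that is at least 1 on them, loses mass at the halving rate, and can be kept well conditioned.

| Method | Mistakes | Time per update | Time per session |
|---|---|---|---|
| Approximate counting [8] | $n\lg n+o(n\lg n)$ | polynomial | polynomial |
| Cutting planes [13] (deterministic) | $O(n\lg n)$ | polynomial | polynomial |
| Sampler of [16] with the rule of [7] | $\frac12\lg n!+o(n)$ | $\tilde O(n^2)$ | $\tilde O(n^3)$ |
| **Theorem 2** (real arithmetic) | $\frac12\lg n!+o(n)$ | $\tilde O(n)$ | $\tilde O(n^2)$ |
| Lower bounds | $\frac12\lg n!-\frac n2$ | | $\Omega(n^2)$ |

Table 1: Learning a fixed total order when an adversary presents all pairs. Randomized upper bounds hold with high probability.

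The polylogarithmic factors in our bounds are large, and we have not analyzed the precision needed for the arithmetic. The request in [8] for a practical algorithm is thus met only in the exponent of $n$. It would be interesting to reach the optimal constant with updates taking $n^{1-\Omega(1)}$ time. We also leave open whether a deterministic polynomial prediction algorithm can make $n\lg n+o(n\lg n)$ mistakes.

## References

[1] S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*, 1, 1994.

[2] N. Alon, S. Moran, and S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.

[3] D. S. Atkinson and P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Mathematical Programming*, 69, 1995.

[4] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51, 2004.

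[5] D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

[6] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

[7] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44, 1997.

[8] S. A. Goldman, R. L. Rivest, and R. E. Schapire. Learning binary relations and total orders. *FOCS*, 1989. Full version in *SIAM Journal on Computing*, 22, 1993.

[9] Y. T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[10] Y. T. Lee, Z. Song, and S. S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243, 2018.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

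[12] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30, 2007.

[13] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1, 1994.

[14] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[15] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, 35, 2014.

[16] H. Wang. Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829, 2026.
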